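# A Freezing Transition in the Effective Dimensionality of Large Random Continuous-Time Sigmoidal Networks with Nonzero Mean Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective dimensionality $M$ of a continuous-time sigmoidal network (CTSN) counts the elements that remain once those that saturate from every initial state are removed. The input-range test of Beer and Daniels gives $M=N$ for a large $N$-element network whenever its couplings take both signs. We determine $M$ from the dynamics itself, for fully connected logistic networks whose parameters are drawn independently from fixed ranges. Let $w$ denote a random coupling weight. With probability tending to 1 as $N\to\infty$, the following holds. If $\mathbb{E}w>0$ or $\mathbb{E}[we^w]<0$, a single equilibrium attracts every trajectory and $M=0$. If $\mathbb{E}w<0<\mathbb{E}[we^w]$, there are superpolynomially many equilibria and $M=N$. The boundary cases $\mathbb{E}w=0$ and $\mathbb{E}[we^w]=0$ are not treated.

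## 1. Introduction

Neurons, genes and signaling molecules all respond to their inputs over a limited range. An element held outside that range stops taking part in the dynamics, so a network may have far fewer degrees of freedom than it has elements. A standard setting for this question is the CTSN

$$\tau_i\dot y_i=-y_i+\sum_{j=1}^N w_{ij}\,\sigma(y_j+\theta_j),\qquad \sigma(s)=\frac1{1+e^{-s}},\tag{1.1}$$

with time constants $\tau_i$, biases $\theta_i$, self-weights $w_{ii}$ and coupling weights $w_{ij}$, $j\ne i$.

As part of a program to map the parameter space of these networks [2, 3], Beer and Daniels [1] asked for the probability that a randomly sampled CTSN has effectively $M$-dimensional dynamics. They computed it for a test that declares an element saturated when no combination of outputs of the unsaturated elements could release it. The spread of such combinations grows linearly with $N$, so the test eventually declares every element active. Whether the dynamics ever produces the required combinations is a separate question.

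Most of the theory of large random networks concerns centered Gaussian couplings of order $N^{-1/2}$. In that scaling, mean-field theory predicts a transition to chaos [4]. The expected number of equilibria was estimated in [5, 6], and its growth rate was recently established rigorously [7]. Inhibition-dominated networks have been studied by mean-field methods [8], and multistability in finite networks by simulation and analysis [9]. These works do not settle the global dynamics of the ensemble of [1], whose couplings are of order 1. Classical global stability criteria [10] do not apply to it either, since they require the real parts of the eigenvalues of the weight matrix to be bounded above.

In this paper, we determine the effective dimensionality of large CTSNs for all fixed sampling ranges off two boundary curves. One of the excluded curves consists of the zero-mean ranges used in the examples of [1]. When the mean coupling is positive, every element saturates ON. When it is negative, there is a sharp transition at $\mathbb{E}[we^w]=0$. Below the transition, every element saturates OFF from every initial state. Above it, every element is ON at some equilibrium and OFF at another. The mechanism is a version of freezing in Derrida's random energy model [11].

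## 2. Preliminaries

Put $u=y+\theta$ and $x=\sigma(u)$. Let $w_i$ be the $i$th row of $W=(w_{ij})$, so that (1.1) reads $\tau_i\dot u_i=-u_i+\theta_i+w_i\cdot x$. We write $X=\sum_ix_i$ for the total output.

All parameters are independent. The biases share one law, the self-weights a second, and the couplings a third. These laws do not depend on $N$, and each has bounded support and a bounded, lower semicontinuous density. Uniform laws on intervals, as in [1], are the main example. The time constants are uniform on a fixed interval $[\tau_{\min},\tau_{\max}]\subset(0,\infty)$, which may be a single point.

Element $i$ is *saturated ON* if $\liminf_{t\to\infty} u_i(t)>2$ for every initial state. It is *saturated OFF* if $\limsup_{t\to\infty} u_i(t)<-2$ for every initial state. Otherwise it is *ACTIVE*. The *effective dimensionality* $M$ is the number of ACTIVE elements. The value 2 comes from the piecewise-linear approximation in [1], and any other constant would give the same results.

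We call a solution *complete* if it is defined and bounded for all real $t$. The complete solutions make up the global attractor, a compact invariant set that attracts every bounded set. On a complete solution,

$$u_i(t)=\theta_i+w_i\cdot z^{\tau_i}(t),\qquad z^\tau(t)=\int_0^\infty \tau^{-1}e^{-s/\tau}x(t-s)\,ds\in[0,1]^N.\tag{2.1}$$

For a random coupling weight $w$, define

$$\mu=\mathbb{E}w,\qquad \Lambda(s)=\log\mathbb{E}e^{sw}.$$

The function $\Lambda$ is convex, $\Lambda'(0)=\mu$, and $\Lambda'(1)$ has the sign of $\mathbb{E}[we^w]$.

To *tilt* row $i$ by $h\in[0,2]^N$ means to multiply the density of each coupling $w_{ij}$ by $\exp(h_jw_{ij}-\Lambda(h_j))$. The entries remain independent and bounded, with uniformly bounded densities. Relative to the tilted law, the original law has density

$$\exp\Big(\sum_j\Lambda(h_j)-w_i\cdot h+O(1)\Big),\tag{2.2}$$

where the $O(1)$ accounts for the self-weight.

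Throughout, $\ell=\log N$ and $\tilde W=W-\mu\mathbf 1\mathbf 1^T$. The positive constants $c$ and $C$ do not depend on $N$ and may change from line to line. "With high probability" means with probability tending to 1. The following bounds are derived in Appendix A.1.

**Lemma 1.** *With high probability, $\|\tilde W\|\le C\sqrt N$ and the following hold for all vectors simultaneously.*

*(a) If $x,y\in[0,1]^N$, $\|x\|_1\le p$ and $\|y\|_1\le q$, where $p,q\ge1$, then $|y\cdot\tilde Wx|\le C\sqrt{pq(p+q)\ell}$.*

*(b) $|v\cdot\tilde Wv|\le C\ell\,\|v\|_1\|v\|_2$.*

*(c) If $z\in[0,\ell^{-10}]^N$ and $\|z\|_1=O(\ell)$, then $|(\tilde Wz)_i|\le\ell^{-3}$ for all but $\ell^{10}$ indices $i$.*

## 3. Overall Approach

**Theorem.** *For the ensemble of Section 2, the following hold with high probability.*

1. *If $\mu>0$, there is a globally asymptotically stable equilibrium, at which $u_i\ge\mu N/2$ for all $i$. Thus $M=0$.*
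2. *If $\mu<0$, there is an asymptotically stable "quiescent" equilibrium, at which $u_i=-\log N+\log\log N+O(1)$ for all $i$. On the global attractor, the average of $X$ over any unit time interval is $O(\log N)$.*
3. *If $\mathbb{E}[we^w]<0$, which implies $\mu<0$, the quiescent equilibrium is globally asymptotically stable. Thus $M=0$.*
4. *Suppose that $\mu<0<\mathbb{E}[we^w]$, and fix $r\ge1$. For every set of $r$ elements and every assignment of ON or OFF to them, there is an equilibrium with $u_i\ge c\log N$ for those assigned ON and $u_i\le-c\log N$ for those assigned OFF. Thus $M=N$, and there are more than $N^{r-1}$ equilibria.*

The following heuristic explains the boundary. Under net inhibition, only about $\log N$ elements can be ON at once. If $k$ elements are fully ON, each other element receives a sum of $k$ random weights, and its output is roughly the exponential of this sum. The total output is therefore the partition function of a random energy model. It is dominated by inputs near $k\Lambda'(1)$.

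If $\Lambda'(1)<0$, the dominant elements are numerous and individually faint. The inhibition that controls them is then too strong for any element to reach threshold. If $\Lambda'(1)>0$, a few elements can dominate the total, and they can keep one another ON.

Two difficulties remain. For part 3, the dynamics can select rare sets of elements, so we must exclude self-sustaining activity with arbitrary timing. For part 4, we must show that exact equilibria exist in a typical network, which does not follow from their expected number.

Sections 4 and 5 prove parts 1 and 2, and Sections 6 and 7 prove parts 3 and 4.

## 4. Saturation Under Net Excitation

Let $\mu>0$. We use $(a-b)_+\le a^2/(4b)$ for $b>0$, together with $\|x\|_2^2\le X$. For every output vector,

$$\sum_i\big(\mu X/2-(Wx)_i\big)_+\le\frac{\|\tilde Wx\|_2^2}{2\mu X}\le CN.$$

Suppose that a complete solution has $X(t)\ge X_0\ge0$ for all $t$. Each kernel in (2.1) is at most $\tau_{\max}/\tau_{\min}$ times the kernel for $\tau_{\max}$. Convexity therefore gives

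$$\sum_i\big(\mu X_0/2-u_i(t)\big)_+\le CN.$$

Taking $X_0=0$ shows that half of the elements have $u_i\ge-2C$, so $X\ge cN$ at all times. Taking $X_0=cN$ then shows that all but $O(1)$ elements have $u_i\ge\mu cN/4$. Hence $\|\mathbf 1-x(t)\|_1=O(1)$ at all times.

By Hoeffding's inequality, every row sum of $W$ is $\mu N+o(N)$ with high probability. Thus (2.1) gives $u_i\ge\mu N/2$ for all $i$. By (2.1) again, the uniform distance between two complete solutions is at most $CNe^{-\mu N/2}$ times itself. The attractor is a single point, which proves part 1.

## 5. The Total Output Under Net Inhibition

From now on $\mu<0$.

### 5.1 Bounding the Total Output

Let $F=\sum_i\tau_i\log(1+e^{u_i})$. The quantity $\log(1+e^{u_i})-x_iu_i$ is the binary entropy of $x_i$, and these entropies sum to at most $X\log(eN/X)\le X\ell+1$. Lemma 1(a) gives

$$\dot F\le-\frac F{\tau_{\max}}+CX\ell+1+\mu X^2+C(X+1)^{3/2}\ell^{1/2}\le-\frac F{\tau_{\max}}+\frac\mu2X^2+C\ell^2.$$

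On a complete solution we conclude that $F\le C\ell^2$. Since $X\le F/\tau_{\min}$, it follows that

$$X(t)\le C\ell^2,\qquad\int_{t-1}^tX(s)^2\,ds\le C\ell^2.\tag{5.1}$$

By Cauchy–Schwarz, the average of $X$ over a unit interval is $O(\ell)$. Moreover, for $|t-t'|\le1$,

$$\|z^\tau(t)\|_1\le C\ell,\qquad\|z^\tau(t)-z^{\tau'}(t')\|_1\le C\ell\big(|\tau-\tau'|+|t-t'|^{1/2}\big).\tag{5.2}$$

### 5.2 Locating the Quiescent Equilibrium

Consider vectors $\eta$ with $\|\eta\|_\infty\le1$ and $\|\eta\|_2\le\ell^2$. The equation $m=\mu\sum_j\sigma(\theta_j+\eta_j+m)$ has a unique solution. This solution is continuous in $\eta$ and satisfies $m=-\ell+\log\ell+O(1)$. The corresponding outputs are

$$x_j=e^m\big(e^{\theta_j}+O(|\eta_j|)+O(\ell/N)\big).$$

With high probability, $\max_i|\sum_j\tilde w_{ij}e^{\theta_j}|\le\ell\sqrt N$. Therefore $\|\tilde Wx\|_\infty\le C\ell^3/\sqrt N$ and $\|\tilde Wx\|_2\le C\ell$. Brouwer's theorem gives a fixed point of $\eta\mapsto\tilde Wx$, which is an equilibrium.

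Let $D=\operatorname{diag}\sigma'(u_i)$ and $T=\operatorname{diag}\tau_i$. The Jacobian at this equilibrium is similar to $T^{-1}(-\mathrm{Id}+D^{1/2}WD^{1/2})$. The second factor has negative definite symmetric part, because $\mu<0$ and $\|D^{1/2}\tilde WD^{1/2}\|\le C\ell/\sqrt N$. Hence $v\cdot Tv$ is a strict Lyapunov function for the linearization. This proves part 2.

## 6. Global Convergence When $\mathbb{E}[we^w]<0$

Choose $p\in(1,2]$ with $\Lambda'(p)<0$, and set

$$\kappa=(p-1)\Lambda'(p)/\mu\in(0,p-1],\qquad\gamma=\kappa/20.$$

For $s\in[0,1]$, convexity gives $\Lambda(ps)-\Lambda(s)\le\kappa\mu s\le\kappa\Lambda(s)$. Thus

$$\Lambda(ps)\le(1+\kappa)\Lambda(s).\tag{6.1}$$

Call element $i$ *heavy* at time $t$ if $u_i(t)\ge-\gamma\ell$. We will show that no element is ever heavy on a complete solution. Each probability estimate below is a union bound over a finite family that does not depend on the dynamics. The conclusions therefore hold for all complete solutions at once.

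### 6.1 Describing the Inputs by Templates

Divide the range of time constants into $\lceil\ell^4\rceil$ equal intervals, each represented by its midpoint. This divides the elements into *classes*, with a single class if the range is a point. With high probability each class has at least $N/(3\ell^4)$ members. We condition on the time constants.

A *template* consists of a set $H$ of at most $\ell^{20}$ elements, a vector $z\in[0,1]^H$ with $\|z\|_1\le C\ell$, and a number $m\in[-C\ell,0]$. We require $m$ and the $z_j$ to be multiples of $\ell^{-30}$. There are $\ell^{O(|H|+1)}$ templates on a given $H$, and $\exp(\ell^{O(1)})$ in all. The *predicted inputs* and the *potential* of a template are

$$P_i=w_i\cdot z+m,\qquad\Phi=\ell+m+\sum_{j\in H}\Lambda(z_j).$$

Take a complete solution, a time $t$, a class representative $\tau$, and a set $H$ of at most $\ell^{20}$ elements containing every $j$ with $z_j^\tau(t)>\ell^{-10}$. The smallest such $H$ has $O(\ell^{11})$ members. The *template of $(t,\tau)$ on $H$* is obtained by rounding toward zero the restriction of $z^\tau(t)$ to $H$ and the number $\mu\sum_{j\notin H}z_j^\tau(t)$. By (2.1), (5.2) and Lemma 1(c),

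$$u_i(t)=\theta_i+P_i+O(\ell^{-3})\quad\text{for all but }\ell^{10}\text{ elements of the class.}\tag{6.2}$$

### 6.2 Counting the Heavy Elements

We first show that every template arising in this way has $\Phi\le\gamma\ell$. Fix a class and a template with $\Phi>\gamma\ell$, and tilt a row $i\notin H$ by $z$. Since $\Lambda'<0$ on $[0,1]$, the tilted mean of $P_i$ is some $-b\le0$. Its tilted variance is $O(\ell)$. Chebyshev's inequality and (2.2) give

$$\mathbb P\big(|P_i+b|\le C\sqrt\ell\big)\ge\exp\big(\Phi-\ell+b-O(\sqrt\ell)\big).$$

Except with probability $\exp(-N^{\gamma/2})$, the class contains at least $\exp(\Phi+b-O(\sqrt\ell))$ such rows. A union bound makes this true for all such templates and all classes. If one of these templates arose from a complete solution, (6.2) would give $X(t)\ge\exp(\Phi-O(\sqrt\ell))$, contradicting (5.1).

Now fix a template with $\Phi\le\gamma\ell$ and any element $i$. Markov's inequality for $e^{pP_i}$, together with (6.1) and $pm\le(1+\kappa)m$, gives

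$$\mathbb P(P_i\ge-2\gamma\ell)\le Ce^{(1+\kappa)(\Phi-\ell)+4\gamma\ell}\le N^{-1-\kappa/2}.\tag{6.3}$$

The probability that $\ell^{13}$ elements satisfy $P_i\ge-2\gamma\ell$ is thus at most $N^{-\kappa\ell^{13}/2}$. Only $\exp(O(\ell^{12}))$ templates have $|H|=O(\ell^{11})$, so with high probability this happens for none of them.

Apply this to each class at times spaced $1/\ell$ apart. Between such times, each $u_i$ changes by $O(\sqrt\ell)$. Using (6.2), we obtain

$$\text{at most }\ell^{19}\text{ elements are heavy during any unit time interval.}\tag{6.4}$$

### 6.3 Averaging the Remaining Elements

Put $T_0=11\tau_{\max}\log\ell$. Suppose that $|H|\le\ell^{20}$ and that $H$ contains every element that is heavy during $[t-T_0,t]$. Write $x_{H^c}$ for $x$ with its coordinates in $H$ set to zero. We claim that

$$\|\tilde Wx_{H^c}(t)\|_\infty\le1.\tag{6.5}$$

For $j\notin H$ we have $z_j^\tau(t)\le N^{-\gamma}+\ell^{-11}\le\ell^{-10}$. Each class therefore has a template on $H$ at time $t$. For $i\notin H$, use the template of its class to define

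$$v_i=\min\{N^{-\gamma},\sigma(\theta_i+P_i)\},$$

and put $v_i=0$ on $H$. By (6.2), $v_i=x_i(1+O(\ell^{-3}))$ for all but $O(\ell^{14})$ indices outside $H$. At the exceptional indices, both numbers are at most $N^{-\gamma}$. With (5.1), this gives $\|x_{H^c}-v\|_1=O(1/\ell)$ and $\|v\|_2^2\le\ell^3N^{-\gamma}$.

For a fixed list of templates on $H$, the vector $v$ is independent of the columns of $W$ outside $H$. By Hoeffding's inequality, the probability that $\|v\|_2^2\le\ell^3N^{-\gamma}$ but $\|\tilde Wv\|_\infty>1/2$ is at most $\exp(-N^{\gamma/2})$. There are only $\exp(\ell^{O(1)})$ lists, so (6.5) follows.

### 6.4 Excluding Self-Sustaining Activity

Suppose that some element is heavy at time 0. Let $H_n$ be the set of elements that are heavy at some time in $[-2nT_0,0]$. By (6.4), $1\le|H_n|\le(2nT_0+1)\ell^{19}$. Consequently there is an $n=O(\log\ell)$ with

$$|H_{n+1}|\le(1+\kappa/4)|H_n|.$$

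Put $H=H_{n+1}$. The bound (6.5) holds throughout $[-(2n+1)T_0,0]$. Earlier times contribute $o(1)$ to (2.1) when $t\ge-2nT_0$. Hence, for every $i$ and every $t\in[-2nT_0,0]$,

$$u_i(t)=\sum_{j\in H}w_{ij}z_j^{\tau_i}(t)+\mu\sum_{j\notin H}z_j^{\tau_i}(t)+O(1).$$

Choose a grid of mesh $O(\ell^{-1/4})$ among the pairs $(t,\tau)$, with $t$ in this interval and $\tau$ a class representative. At most $\ell^{0.6}$ grid points are needed. By (5.2), moving to the nearest one changes the right side by $O(\ell^{7/8})$.

We obtain a list of at most $\ell^{0.6}$ templates on $H$, all with $\Phi\le\gamma\ell$. Each $i\in H_n$ satisfies $P_i\ge-2\gamma\ell$ for one of them.

If $|H|=h$, there are $N^{h(1+o(1))}$ choices for $H$, the subset $H_n$ and the list. The rows are independent. By (6.3), the probability that any such configuration exists is at most

$$\sum_{h\ge1}N^{h(1+o(1))}\big(\ell N^{-1-\kappa/2}\big)^{h/(1+\kappa/4)}=o(1).$$

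### 6.5 Putting It All Together

With high probability, then, every point of the attractor has $\max_ix_i\le N^{-\gamma}$ and $X\le C\ell^2$. Let $u^*$ be the quiescent equilibrium. We use a Lyapunov function of the kind employed in [10],

$$L=\sum_i\tau_i\int_{u_i^*}^{u_i}\big(\sigma(s)-x_i^*\big)\,ds.$$

Write $v_i=x_i-x_i^*=d_i(u_i-u_i^*)$. Since $\sigma'\le\sigma$, we may take $0<d_i\le\max(x_i,x_i^*)$. Cauchy–Schwarz gives $\|v\|_1\|v\|_2\le C\ell N^{-\gamma/2}\sum_iv_i^2/d_i$. By Lemma 1(b), on the attractor,

$$\dot L=-\sum_i\frac{v_i^2}{d_i}+\mu\Big(\sum_iv_i\Big)^2+v\cdot\tilde Wv\le-\frac12\sum_i\frac{v_i^2}{d_i}.$$

The attractor is invariant in both directions of time, so $\dot L=0$ at a point where $L$ attains its maximum on it. That point must be $u^*$, where $L=0$. The attractor is therefore $\{u^*\}$, which proves part 3.

## 7. Constructing Equilibria When $\mu<0<\mathbb{E}[we^w]$

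The equilibria we construct have a *core* of about $\log N$ elements with outputs of order 1 and a *halo* of elements with small outputs. Apart from the $r$ prescribed elements, all others are negligible.

We use a theorem of Rudelson and Vershynin [13]. If a random vector has independent coordinates with densities at most $b$, then its orthogonal projection onto any $d$-dimensional subspace has density at most $(Cb)^d$. We call this the *projection bound*.

### 7.1 Choosing the Core

Fix a set $R$ of $r$ elements and an ON/OFF assignment. Condition on the rows and columns indexed by $R$, and let $V$ be the set of remaining elements.

Let $\mathcal P$ consist of those $j\in V$ with $w_{ij}\ge c$ for every ON element $i\in R$ and $w_{ij}\le-c$ for every OFF element $i\in R$. The couplings take both signs, so $|\mathcal P|\ge cN$ except with exponentially small probability. We clamp the outputs in $R$ at their assigned values 1 or 0 and absorb their effect into the biases of $V$.

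Choose $u_0>0$ with $\Lambda'(\sigma(u_0))>0$. Let $\xi=\sigma(U)$, where $U$ is uniform on $[u_0,u_0+1]$. The convex function $s\mapsto\mathbb{E}\Lambda(s\xi)$ decreases at 0 and increases at 1. Its minimizer $\beta\in(0,1)$ satisfies

$$\mathbb{E}\,\xi\Lambda'(\beta\xi)=0,\qquad\mathbb{E}\Lambda(\beta\xi)<0.$$

Put $a=(1-\beta)/4$ and $S=k^{1/2-a}$. Choose the integer $k\asymp\ell$ so that

$$k\,\mathbb{E}\Lambda(\beta\xi)=\beta S+\log(k^{1+a}/N)+O(1).$$

Let $\Omega$ be the set of $u\in[u_0,u_0+1]^k$ whose outputs satisfy

$$\Big|\sum_i\Lambda(\beta x_i)-\beta S-\log\frac{k^{1+a}}N\Big|\le C,\qquad\Big|\sum_ix_i\Lambda'(\beta x_i)\Big|\le C\sqrt k.\tag{7.1}$$

For a core $K\subset\mathcal P$ of size $k$ and a state $u_K\in\Omega$, define

$$g_j=\sum_{i\in K}w_{ji}x_i-S\qquad(j\in V\setminus K).$$

The term $-S$ anticipates the inhibition supplied by the halo. For a fixed vector $x$, let $q_i(\,\cdot\,;x)$ be the density of $\theta_i+w_i\cdot x$. The next lemma is derived in Appendix A.2.

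**Lemma 2.** *With suitable constants in (7.1), the uniform probability density $\pi$ on $\Omega$ is at most $C\sqrt k$. The density of $g_j$ at $s$ is $O(k^{1/2+a}e^{-\beta s}/N)$ for all $s$, and is of exactly this order for $|s|\le\sqrt k$.*

*Suppose that $x$ extends $x_K$ by nonnegative entries of size $O(k^{-1/2})$ with $\mu\sum_{j\notin K}x_j=-S+O(1)$. Then, for $i\in K$,*

$$\exp\sum_j\Lambda(\beta x_j)\asymp\frac{k^{1+a}}N,\qquad q_i(u_i;x)\asymp\frac{k^{1/2+a}}N.\tag{7.2}$$

### 7.2 Witnesses

Given $K$ and $u_K$, define

$$B=\{j\in V\setminus K:g_j>-\log^2k\},\qquad G=\operatorname{diag}(e^{g_j})_{j\in B}.$$

The set $B$ is the halo. Consider an equilibrium $u$ of the subnetwork on $K\cup B$ that extends $u_K$, and set $x=0$ on the rest of $V$. Let $J=\mathrm{Id}-WD$ on $K\cup B$, where $D=\operatorname{diag}\sigma'(u_j)$. We write $J_B$ for its principal block on $B$.

We call $(K,u)$ a *witness*, with *support* $K\cup B$, if the following conditions hold.

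- **(W1)** Every $j\in V\setminus K$ has $e^{g_j}\le k^{-1/2}$ and $|g_j+\log^2k|\ge1/N$. Also $\operatorname{tr}G\le CS$ and $\|G^{1/2}\tilde W_{BB}G^{1/2}\|\le k^{-a/4}$.
- **(W2)** $|u_j-g_j|\le C$ on $B$, and $|S+\mu\sum_{j\in B}x_j|\le C$.
- **(W3)** $\sum_{j\in V\setminus(K\cup B)}\exp(w_j\cdot x)\le\exp(-a\log^2k)$.
- **(W4)** $\|J^{-1}\|_{\infty\to\infty}\le k^8$ and $|\det J|\ge(c\sqrt k)^k|\det J_B|$.

The constants are those produced in Appendices A.3 and A.4. By (W1), a support has $N^{o(1)}$ elements. Whether $(K,u)$ is a witness depends only on the biases and the *columns* indexed by its support. Appendix A.5 derives the following properties.

**Lemma 3.** *Let $(K,u)$ be a witness and let $B_0\subset B$.*

*(a) Given the outputs outside $B_0$, the equations of the elements in $B_0$ have only one solution with $|u_j-g_j|\le C$.*

*(b) $0<\det J_B\le2^{|B\setminus B_0|}\det J_{B_0}$.*

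*(c) Any other witness with the same core satisfies $\|u_K-u'_K\|_\infty\ge N^{-2}$.*

*(d) The full network has an equilibrium with the assigned pattern on $R$, at which $|u_i|\ge c\ell$ for $i\in R$.*

It remains to show that a witness exists.

### 7.3 Counting Witnesses

We use the Kac–Rice formula [14] in the following form. Let $\omega$ be a random vector with a density, and let $\Psi(y,\omega)=y-A(y)\omega$, where the smooth matrix $A(y)$ has full row rank. For $f\ge0$ vanishing at degenerate zeros,

$$\mathbb{E}\sum_{y:\Psi=0}\frac{f(y,\omega)}{|\det\partial_y\Psi|}=\int p_y(y)\,\mathbb{E}\big[f(y,\omega)\mid A(y)\omega=y\big]\,dy.\tag{7.3}$$

Here $p_y$ is the density of $A(y)\omega$, computed by integrating over affine slices. The identity is the area formula for the two projections of the manifold $\{\Psi=0\}$. In our setting $p_y$ is lower semicontinuous, so continuous upper bounds that hold almost everywhere hold everywhere.

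Give each witness the weight

$$\rho(K,u)=\binom{|\mathcal P|}k^{-1}\frac{\pi(u_K)\,\det J_B}{|\det J|\,\prod_{i\in K}q_i(u_i;x)},$$

and let $Y$ be the sum of all weights. By Lemma 2 and (W4),

$$\rho(K,u)\le(Ck^{-a})^k.\tag{7.4}$$

Fix $K$ and condition on the rows and biases outside $K$. By Lemma 3(a,b), a halo satisfying (W1) and (W2) is determined by $u_K$ and lies on a locally smooth branch. Along this branch, the core equations have Jacobian determinant $\det J/\det J_B$.

Applying (7.3) cancels both this determinant and the factors $q_i$. Thus $\mathbb{E}Y$ is an average, over $K$ and $u_K\in\Omega$, of the probability that a halo satisfying (W1)–(W4) exists, with the core rows conditioned on their equations. Appendices A.3 and A.4 bound this probability below by $\exp(-Ck^{1-a})$. Hence

$$N^{-o(1)}\le\mathbb{E}Y\le1.\tag{7.5}$$

### 7.4 Counting Overlapping Pairs

Let $Y_\cap$ be the sum of $\rho(K,u)\rho(K',u')$ over ordered pairs of witnesses whose supports intersect. We will show that

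$$\mathbb{E}Y_\cap\le N^{-1/2}.\tag{7.6}$$

By (7.4) and (7.5), identical pairs contribute less than any power of $1/N$.

For distinct witnesses, let $n=|K\cap K'|$. Let $Q$ be the set of elements of $K\cup K'$ that lie in both supports. It consists of the $n$ *shared* elements and of *cross* elements, which lie in one core and the other halo.

Fix $K,K',Q$ and condition on the rows and biases outside $K\cup K'$. Apply (7.3) with $y=(u_{K\cup Q},u'_{K'\cup Q})$. By Lemma 3(a), these variables determine $x$ and $x'$. Each row in $Q$ satisfies two equations, and every other core row satisfies one. The Jacobian determinant is

$$\frac{\det J}{\det J_{B\setminus Q}}\cdot\frac{\det J'}{\det J'_{B'\setminus Q}}.$$

The densities of rows outside $Q$ cancel against the weights. By Lemma 3(b), the contribution of $(K,K',Q)$ is at most

$$\binom{|\mathcal P|}k^{-2}2^{|Q|}\;\mathbb{E}\int\pi(u_K)\pi(u'_{K'})\prod_{i\in Q}\frac{p_i(u_i,u_i')}{q_i\,q_i'}\,dy.\tag{7.7}$$

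Here $p_i$ is the joint density of $\theta_i+w_i\cdot x$ and $\theta_i+w_i\cdot x'$. The factor $q_i=q_i(u_i;x)$ is present only if $i\in K$, and likewise $q_i'$ only if $i\in K'$. We retain in the integral the restrictions on $x,x'$ that give (7.2), the separation in Lemma 3(c), and the requirement that the supports intersect. The halo variable of each cross element ranges over an interval of length $O(\log^2k)$.

Let $\alpha$ be the area of the parallelogram spanned by $(1,x)$ and $(1,x')$. Its square is the sum of the squared $2\times2$ minors, so

$$\alpha\ge\|x-x'\|_2\ge cN^{-2},\qquad\alpha^2\ge ck(k-n).\tag{7.8}$$

The second bound uses the minors indexed by $(K\setminus K')\times K'$. Under any of our tilts, the projection bound makes the joint density at most $C/\alpha$. Finally, the fraction of pairs of cores with overlap $n$ is at most $\binom kn(Ck/N)^n$.

*Small overlaps.* Let $n<\delta k$, and tilt by $\beta(x+x')$. We have $\Lambda(s+s')\le\Lambda(s)+\Lambda(s')+Css'$ and $x\cdot x'\le\delta k+O(S)$. For a sufficiently small constant $\delta$, (2.2) and (7.2) give

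$$p_i(u_i,u_i')\le N^{-2+C\delta+o(1)}\le N^{-7/4}.$$

A shared element contributes at most $N^{1/4}$ to the product in (7.7), and $Ck^2/N$ to the fraction of pairs. A cross element can be chosen in at most $2k$ ways and contributes $O(N^{-3/4}\log^2k)$. Summing over nonempty $Q$ gives $N^{-3/4+o(1)}$.

If $Q$ is empty, the cores are disjoint and the halos must meet. For fixed core states, $g_j$ and $g_j'$ are independent. By Lemma 2, each exceeds $-\log^2k$ with probability at most $N^{-1+o(1)}$. A union bound over $j$ shows that this case contributes at most $N^{-1+o(1)}$.

*Large overlaps.* Let $n\ge\delta k$. Tilt row $i$ by $\beta x$ if $i\in K$, and by $\beta x'$ otherwise. This gives

$$p_i(u_i,u_i')\le\frac{Ck^{1+a}}{N\alpha}.$$

If there are cross elements, then $n<k$ and $\alpha\ge c\sqrt k$. Their choice and integration therefore cost at most $(C\log^2k)^k$ in total. Each shared element contributes at most $CNk^{-a}/\alpha$.

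To integrate $\alpha^{-n}$, restrict $x$ and $\Delta=x'-x$ to $K\cap K'$. With these restrictions,

$$\alpha^2\ge(1+\|x\|_2^2)\|\Delta\|_2^2-(x\cdot\Delta)^2.$$

The right side is a quadratic form in $n$ variables with determinant $(1+\|x\|_2^2)^{n-1}\ge(cn)^{n-1}$. The unit sphere in $\mathbb R^n$ has area at most $(C/n)^{n/2}$. In polar coordinates for this form, the radial integral is $O(\ell)$, because of the cutoff in (7.8). Changing variables from $u'$ to $x'$ costs $C^n$. Hence

$$\int\alpha^{-n}\,du'_{K\cap K'}\le C^kk^{-n}.$$

The total contribution of overlap $n$ is at most

$$(C\log^2k)^k\Big(\frac kN\Big)^n(Nk^{-a})^nk^{-n}\le(C\log^2k)^kk^{-a\delta k}.$$

Since $k\asymp\ell$, this is smaller than any power of $1/N$. This proves (7.6).

### 7.5 Putting It All Together

We now count disjoint copies and apply concentration, a device that goes back to Bollobás [17]. Let $\nu$ be the largest number of witnesses with pairwise disjoint supports.

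The Motzkin–Straus inequality [15] concerns nonnegative vertex weights on a graph with independence number $\nu$. It bounds the squared total weight by $\nu$ times the sum of products of weights over ordered pairs that are equal or adjacent. Here it gives $Y^2\le\nu Y_\cap$. By Cauchy–Schwarz, (7.5) and (7.6),

$$\mathbb{E}\nu\ge\frac{(\mathbb{E}Y)^2}{\mathbb{E}Y_\cap}\ge N^{1/2-o(1)}.$$

Since $\nu\le N$, it follows that $\mathbb P(\nu\ge N^{0.4})\ge1/N$.

Regard the bias and column of each element of $V$ as one independent coordinate. To turn a network with $\lceil N^{0.4}\rceil$ disjoint witnesses into one with none, we must change a coordinate in each of their supports. Putting equal weights on the union of these supports shows that the convex distance $d_T$ to the event $\{\nu=0\}$ satisfies $d_T^2\ge N^{0.4-o(1)}$.

Talagrand's inequality [16] states that $\mathbb P(\mathcal E)\,\mathbb P(d_T(\cdot,\mathcal E)\ge s)\le e^{-s^2/4}$ for any event $\mathcal E$ in a product space. Therefore

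$$\mathbb P(\nu=0)\le\exp(-N^{1/3}).$$

A union bound over the at most $(2N)^r$ patterns, together with Lemma 3(d), gives the equilibria in part 4. In particular, every element is ACTIVE.

By (5.1), an equilibrium has $O(\ell)$ elements with $u_i>0$. It therefore realizes the all-ON pattern on only $O(\ell^r)$ sets of size $r$. There must be at least $cN^r/\ell^r$ equilibria, which completes the proof of the theorem. ∎

## 8. The Form of the Phase Diagram

Suppose, as in [1], that the couplings are uniform on $[w_{\min},w_{\max}]$, and let $w_{\min}<0<w_{\max}$. Then $\mathbb{E}[we^w]$ has the sign of

$$(1-w_{\min})e^{w_{\min}}-(1-w_{\max})e^{w_{\max}}.$$

For fixed $w_{\min}$, this vanishes at a unique positive value $w_{\max}=w_c$, which is less than both 1 and $|w_{\min}|$. The theorem gives the following picture.

| Upper end of the range | Dynamics for large $N$ | $M$ |
|---|---|---|
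| $0<w_{\max}<w_c$ | One globally stable equilibrium, all elements OFF | $0$ |
| $w_c<w_{\max}<-w_{\min}$ | A stable quiescent state and superpolynomially many other equilibria | $N$ |
| $w_{\max}>-w_{\min}$ | One globally stable equilibrium, all elements ON | $0$ |

For example, $w_c\approx0.59$ when $w_{\min}=-1$, and $w_c\approx0.9998$ when $w_{\min}=-10$. The boundaries do not depend on the ranges of the biases, self-weights or time constants.

The input-range test reports $M=N$ in all three rows of the table, because the positive and the negative couplings into each element both have sums of order $N$. It is therefore exact in the middle row and overestimates $M$ by $N$ in the other two. Even in the middle row, only $O(\log N)$ elements are ON at any one equilibrium.

## 9. Conclusions

Away from two boundary curves, the effective dimensionality of a large random logistic CTSN with fixed sampling ranges is either 0 or $N$. The two numbers $\mathbb{E}w$ and $\mathbb{E}[we^w]$ decide which. The second arises from the exponential tail of the logistic function, so the small outputs of elements that are nominally OFF determine the global dynamics of an inhibitory network.

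The theorem has three limitations. It does not cover the curves $\mathbb{E}w=0$ and $\mathbb{E}[we^w]=0$. Its estimates involve high powers of $\log N$, so it gives no useful bounds for small circuits. Finally, it does not assert that the equilibria in part 4 are stable. It would be interesting to know for which ranges a second attractor coexists with the quiescent state.

## Appendix

### A.1 Derivation of Lemma 1

The operator norm bound is standard for matrices with independent, bounded, centered entries, and the diagonal contributes $O(1)$.

For indicators of sets of sizes $p$ and $q$, Hoeffding's inequality gives (a) with failure probability at most $N^{-3(p+q)}$. We take a union bound over all pairs of sets. General vectors are convex combinations of indicators of sets of sizes at most $\lceil p\rceil$ and $\lceil q\rceil$.

For (b), write the positive and negative parts of $v$ as integrals of indicators of level sets, and let $n(s)=\#\{i:|v_i|>s\}$. Part (a) gives

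$$|v\cdot\tilde Wv|\le C\sqrt\ell\int_0^\infty n(s)\,ds\int_0^\infty\sqrt{n(s)}\,ds.$$

The first integral is $\|v\|_1$. With the coordinates arranged in decreasing order of magnitude, the second is at most $\sum_j|v_j|/\sqrt j\le C\sqrt\ell\,\|v\|_2$.

For (c), apply (a) to $\ell^{10}z$ and the indicator of the $n$ rows with $(\tilde Wz)_i>\ell^{-3}$. Squaring gives $n\ell^{14}\le C\ell^{12}(n+\ell^{11})$, so $n=O(\ell^9)$. Negative deviations are treated in the same way.

### A.2 Derivation of Lemma 2

Sample $u$ uniformly from the cube $[u_0,u_0+1]^k$. By the Berry–Esseen theorem, the first condition in (7.1) has probability at least $k^{-1/2}$ once its constant is large. Conditionally on either half of the coordinates, it has probability $O(k^{-1/2})$.

It follows that each half of the centered sum $\sum_ix_i\Lambda'(\beta x_i)$ has second moment $O(k)$ conditionally on the first condition. Chebyshev's inequality gives $\operatorname{vol}\Omega\ge ck^{-1/2}$ when the second constant is large.

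Under the tilt by $\beta x_K$, the sum $\sum_{i\in K}w_{ji}x_i$ has mean $O(\sqrt k)$ and variance of order $k$. Its summands are independent and bounded, with uniformly bounded densities. By the local limit theorem for densities [18], its density is $O(k^{-1/2})$ everywhere and of order $k^{-1/2}$ at points of size $O(\sqrt k)$. Undoing the tilt gives the claims about $g_j$.

For an extension $x$, we have $\sum_{j\notin K}x_j^2=O(k^{-a})$. Hence $\sum_{j\notin K}\Lambda(\beta x_j)=-\beta S+O(1)$, which gives the first part of (7.2). Under the tilt by $\beta x$, the bias, the self-weight term and the terms outside $K$ have total mean $O(S)$ and variance $O(1)$. The same local limit estimate and (2.2) give the second part.

### A.3 Derivation of (W1)–(W3)

Fix $K$ and $u_K\in\Omega$. The $g_j$ are independent. By Lemma 2 and $\beta=1-4a$, the probability that all of them satisfy $e^{g_j}\le k^{-1/2}$ is at least

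$$\exp(-Ck^{1/2+a+\beta/2})=\exp(-Ck^{1-a}).$$

Condition on this event. Every remaining requirement will hold with probability $1-o(1)$.

By Lemma 2, $\operatorname{tr}G$ has mean of order $S$ and variance $O(k^{-a})$, so $\operatorname{tr}G\asymp S$. The expected number of $g_j$ within $1/N$ of $-\log^2k$ is $o(1)$.

Latała's theorem [12] bounds the expected norm of a matrix with independent centered entries $a_{ij}$ by a constant times

$$\max_i\Big(\sum_j\mathbb{E}a_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb{E}a_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb{E}a_{ij}^4\Big)^{1/4}.$$

The block $W_{BB}$ is independent of the $g_j$. For the off-diagonal part of $G^{1/2}\tilde W_{BB}G^{1/2}$, this bound is $O(k^{-a/2})$, and the diagonal part has norm $O(k^{-1/2})$. Markov's inequality completes (W1).

We next solve the halo equations. For $\eta\in[-1,1]^B$, define $x(\eta)$ and $m$ by

$$x_j=\sigma(\theta_j+g_j+\eta_j+m),\qquad m=S+\mu\sum_{j\in B}x_j.$$

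The solution is unique by monotonicity. It has $|m|\le C$, because $\operatorname{tr}G\asymp S\to\infty$. The halo equations become $\eta=\tilde W_{BB}x(\eta)$.

If $v=x(\eta)-x(\eta')$, then $v_j=d_j(\eta_j-\eta_j'+\mu\sum_iv_i)$ with $0<d_j\le Ce^{g_j}$. Since $\mu<0$, we get $\sum_jv_j^2/d_j\le v\cdot(\eta-\eta')$. Therefore

$$\|G^{-1/2}v\|_2\le C\|G^{1/2}(\eta-\eta')\|_2.\tag{A.1}$$

Clip each coordinate of $\tilde W_{BB}x(\eta)$ to $[-1,1]$. By (W1) and (A.1), the resulting map contracts the norm $\|G^{1/2}\cdot\|_2$ by a factor $o(1)$. Let $\eta$ be its fixed point.

To see that no clipping occurs, let $\eta^{(j)}$ be the fixed point obtained when row $j$ of $\tilde W_{BB}$ is replaced by zero. We define it whenever this reduced matrix obeys the norm bound in (W1), so that it is independent of the deleted row. The two maps differ only in coordinate $j$, and there by at most 1. Hence $\|G^{1/2}(\eta-\eta^{(j)})\|_2\le2k^{-1/4}$, and (A.1) gives

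$$\|x(\eta)-x(\eta^{(j)})\|_1\le C\sqrt S\,k^{-1/4}=Ck^{-a/2}.$$

Also $\|x(\eta^{(j)})\|_2^2=O(k^{-a})$. By Hoeffding's inequality, $|(\tilde W_{BB}x(\eta^{(j)}))_j|\le1/2$ except with probability $\exp(-ck^a)$. Since $|B|\le\exp(2\log^2k)$, this holds for all $j\in B$ with probability $1-o(1)$. There is then no clipping, and (W2) follows.

Finally, let $j\in V\setminus(K\cup B)$. Averaging over its couplings from $B$, which have not been used, gives

$$\mathbb{E}\exp(w_j\cdot x)=\exp\Big(g_j+S+\sum_{i\in B}\Lambda(x_i)\Big)=e^{g_j+O(1)}.$$

By Lemma 2, the sum of $e^{g_j}$ over these $j$ has mean $O(k\exp(-4a\log^2k))$. Markov's inequality gives (W3).

### A.4 Derivation of (W4)

Fix the rows and biases outside $K$, and condition each core row on its equation. The core rows remain independent. By (2.2) and (7.2), the law of each $w_i$ has density at most $C\sqrt k$ relative to its law tilted by $\beta x$.

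Let $\Sigma$ be the Schur complement of $J_B$ in $J$. Its $i$th row is the $i$th unit vector minus $w_i\Gamma$, where $\Gamma=\partial x/\partial u_K$ does not depend on the core rows. The core block of $\Gamma$ is $\operatorname{diag}\sigma'(u_i)$, so all singular values of $\Gamma$ are at least $c$.

By the projection bound, a row of $\Sigma$ lies within $s\sqrt d$ of a given subspace of codimension $d$ with probability at most $C\sqrt k\,(Cs)^d$. We apply this to distances between rows, as in [19].

First take $d=1$. With probability $1-o(1)$, every row is at distance at least $k^{-2}$ from the span of the others. Hence $\|\Sigma^{-1}\|_{\infty\to\infty}\le k^3$.

Next, $|\det\Sigma|$ is the product of the distances from each row to the span of the preceding ones. With probability $1-o(1)$, the distance in codimension $d$ is at least $c\sqrt d$ for every $d\ge\log k$. The remaining distances are at least $k^{-2}$. Thus $|\det\Sigma|\ge(c\sqrt k)^k$.

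On $B$, put $\hat J_B=\mathrm{Id}-D^{1/2}WD^{1/2}$. By (W1), (W2) and $\mu<0$, its symmetric part is at least $(1-o(1))\mathrm{Id}$. The identity

$$J_B^{-1}=\mathrm{Id}+WD^{1/2}\hat J_B^{-1}D^{1/2}$$

then gives $\|J_B^{-1}\|_{\infty\to\infty}\le1+C\operatorname{tr}G\le Ck$. The off-diagonal blocks of $J$ also have $\infty\to\infty$ norm $O(k)$. Block inversion gives $\|J^{-1}\|_{\infty\to\infty}\le Ck^7$, which completes (W4).

### A.5 Derivation of Lemma 3

*(a)* Let $v$ be the difference between the outputs of two solutions, and let $d_j\le Ce^{g_j}$ be the secant slopes of $\sigma$. By (W1),

$$\sum_j\frac{v_j^2}{d_j}=v\cdot Wv\le o(1)\sum_j\frac{v_j^2}{d_j},$$

so $v=0$.

*(b)* Write a principal block of $\hat J_B$ as $P+A$, with $P$ symmetric and $A$ antisymmetric. Then $P\ge(1-o(1))\mathrm{Id}$, the diagonal entries of $P$ are $1+o(1)$, and $\|A\|=o(1)$. In particular, the determinant is positive.

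The symmetric part of the inverse is $(P+A^TP^{-1}A)^{-1}$, whose diagonal entries are at least $1/2$. By Cramer's rule, deleting one index reduces the determinant by a factor of at most 2. Corresponding blocks of $\hat J_B$ and $J_B$ are similar, so (b) follows.

*(c)* If $\|u_K-u'_K\|_\infty<N^{-2}$, the gap condition in (W1) gives $B=B'$. The calculation in (a), with an additional input of size $O(kN^{-2})$, gives $\|x_B-x'_B\|_1\le Ck^2N^{-2}$. Hence $\|u-u'\|_\infty\le Ck^2N^{-2}$.

Since $|\sigma''|\le\sigma$ and the total output is $O(k)$, Taylor's theorem gives $\|J(u-u')\|_\infty\le Ck\|u-u'\|_\infty^2$. Together with (W4), this forces $u=u'$.

*(d)* Restore the original biases, extend $x$ by the assigned values on $R$, and put $u^0=\theta+Wx$. For $i\in R$, the core contributes at least $ck$ with the assigned sign, because $K\subset\mathcal P$. All other terms total $O(S)$. Thus $|u_i^0|\ge c\ell$ with the assigned sign.

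Put $\epsilon=\exp(-a\log^2k)$. By (W3), $\|\sigma(u^0)-x\|_1=O(\epsilon)$. The map $\Psi(u)=u-\theta-W\sigma(u)$ therefore satisfies $\|\Psi(u^0)\|_\infty=O(\epsilon)$.

Setting the slopes $\sigma'(u_j^0)$ outside $K\cup B$ to zero changes $\Psi'(u^0)$ by $O(\epsilon)$ in the $\infty\to\infty$ norm. The resulting matrix is block triangular with diagonal blocks $J$ and $\mathrm{Id}$. Hence $\|\Psi'(u^0)^{-1}\|_{\infty\to\infty}\le Ck^9$.

On the unit sup-norm ball about $u^0$, the derivative $\Psi'$ has Lipschitz constant $O(k)$. Since $\epsilon$ is smaller than any power of $1/k$, the map $u\mapsto u-\Psi'(u^0)^{-1}\Psi(u)$ is a contraction of the ball of radius $k^{-11}$ about $u^0$. Its fixed point is the required equilibrium.

## References

[1] R. D. Beer and B. Daniels, Saturation probabilities of continuous-time sigmoidal networks, arXiv:1010.1714.

[2] R. D. Beer, Parameter space structure of continuous-time recurrent neural networks, *Neural Comput.* 18 (2006), 3009–3051.

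[3] R. D. Beer, The global structure of codimension-2 local bifurcations in continuous-time recurrent neural networks, arXiv:2111.04547.

[4] H. Sompolinsky, A. Crisanti and H. J. Sommers, Chaos in random neural networks, *Phys. Rev. Lett.* 61 (1988), 259–262.

[5] G. Wainrib and J. Touboul, Topological and dynamical complexity of random neural networks, *Phys. Rev. Lett.* 110 (2013), 118101.

[6] J. Stubenrauch et al., The distribution of unstable fixed points in chaotic neural networks, arXiv:2210.07877.

[7] J. Touboul, On the number of equilibria of random recurrent neural networks, arXiv:2612.43803.

[8] J. Kadmon and H. Sompolinsky, Transition to chaos in random neuronal networks, *Phys. Rev. X* 5 (2015), 041030.

[9] J. Breffle, S. Mokashe, S. Qiu and P. Miller, Multistability in neural systems with random cross-connections, bioRxiv 2023.06.05.543727.

[10] M. Forti and A. Tesi, New conditions for global stability of neural networks with application to linear and quadratic programming problems, *IEEE Trans. Circuits Syst. I* 42 (1995), 354–366.

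[11] B. Derrida, Random-energy model: an exactly solvable model of disordered systems, *Phys. Rev. B* 24 (1981), 2613–2626.

[12] R. Latała, Some estimates of norms of random matrices, *Proc. Amer. Math. Soc.* 133 (2005), 1273–1282.

[13] M. Rudelson and R. Vershynin, Small ball probabilities for linear images of high-dimensional distributions, *Int. Math. Res. Not.* (2015), 9594–9617.

[14] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[15] T. S. Motzkin and E. G. Straus, Maxima for graphs and a new proof of a theorem of Turán, *Canad. J. Math.* 17 (1965), 533–540.

[16] M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, *Publ. Math. IHÉS* 81 (1995), 73–205.

[17] B. Bollobás, The chromatic number of random graphs, *Combinatorica* 8 (1988), 49–55.

[18] V. V. Petrov, *Sums of Independent Random Variables*, Springer, 1975.

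[19] T. Tao and V. Vu, On random ±1 matrices: singularity and determinant, *Random Structures Algorithms* 28 (2006), 1–23.
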